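# Spectral shrinkage tests of many linear hypotheses under arbitrary designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Aue and Paul proved a central limit theorem for a spectrally regularized MANOVA matrix whose underlying dimension is comparable to the sample size. Their theorem requires a bounded design and fixed numbers of predictors and hypotheses. We prove such a theorem for every full-rank design, with both numbers anywhere between one and a constant multiple of the residual degrees of freedom. The errors need only four moments, and the shrinkage function need not be analytic. New terms appear in the mean and variance, and all of them can be estimated from the residuals. This yields a regularized Lawley–Hotelling test of correct asymptotic size throughout the range. We also determine exactly when the original calibration remains valid, and we compute the local power.

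## 1 Introduction

Consider the multivariate regression model
$$\mathbf Y=BX+\Sigma^{1/2}\mathbf Z .$$
Here $\mathbf Y$ is $p\times N$, the design $X$ is a deterministic $k\times N$ matrix of rank $k$, and $\mathbf Z$ has i.i.d. standardized entries. The error covariance is $\Sigma=\Sigma^{1/2}\Sigma^{T/2}$, where $\Sigma^{T/2}=(\Sigma^{1/2})^T$. Given a $k\times q$ matrix $C$ of rank $q$, the problem is to test
$$H_0\colon BC=0\qquad\text{against}\qquad H_a\colon BC\ne0 .$$
Put $n=N-k$ and
$$P=I_N-X^T(XX^T)^{-1}X,\qquad Q=X^T(XX^T)^{-1}C\,[C^T(XX^T)^{-1}C]^{-1/2}.$$
Then $P$ is a projection of rank $n$, $Q^TQ=I_q$ and $PQ=0$. The residual covariance matrix is $\widehat\Sigma=n^{-1}\mathbf YP\mathbf Y^T$.

The likelihood ratio (LR), Lawley–Hotelling (LH) and Bartlett–Nanda–Pillai (BNP) tests invert $\widehat\Sigma$, which is impossible when $p>n$. Li, Aue and Paul (2020), cited below as LAP, therefore based these tests on
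$$\mathbf M(f)=n^{-1}Q^T\mathbf Y^Tf(\widehat\Sigma)\mathbf YQ$$
for a shrinkage function $f$. Their Theorem 2.1 says that under $H_0$ the centered matrix $\sqrt n\,\mathbf M(f)$ converges to a multiple of a Gaussian orthogonal ensemble (GOE). It assumes that $k$ and $q$ are fixed, that $X$ has bounded entries, and that $XX^T/n$ has a nonsingular limit. It also assumes that $f$ is analytic and that $p/n$ and the spectral distribution of $\Sigma$ converge at rate $o(n^{-1/2})$.

More is known for $f(x)=1/x$, where $p<n$ and the null law is free of $\Sigma$. Bai, Jiang, Yao and Zheng (2013) and He et al. (2021) treat the LR statistic for many hypotheses and Gaussian errors. Pan and Zhou (2011) and Li, Pan and Zhou (2026) treat Hotelling's $T^2$ without Gaussianity. Bai, Choi, Fujikoshi and Hu (2023) allow $k\asymp n$ and any design for a fixed number of rank-one hypotheses, and find a kurtosis term in the variance. For a scalar response, Calhoun (2011) corrected the $F$-test for the joint effect of kurtosis and many regressors. The choice $f=1$ leads to quadratic forms in the data; see Lou, Zhang and Wu (2023).

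For ridge shrinkage, Yang and Pan (2015) study regularized canonical correlations, in which a second random sample takes the place of $X$. Li (2025) obtains a Tracy–Widom limit for the largest root when $q\asymp n$ and all moments are finite. Li (2026) uses the ridge trace statistic with $q$ fixed, and notes that the normalizing constants of Yang and Pan are hard to estimate. Limit theorems for separable covariance matrices (Bai, Li and Pan, 2019; Ren et al., 2026) describe statistics such as $\operatorname{tr}f(\widehat\Sigma)$. The matrix $\mathbf M(f)$ also involves $\mathbf YQ$, which in general is not independent of $\widehat\Sigma$.

To our knowledge, the theorem of LAP has not been extended to growing $q$ or to general designs. Our contributions are the following.

(a) We find the asymptotic law of every linear functional of $\mathbf M(f)$, for all $1\le q\le k=O(n)$, all designs and all smooth $f$. No limit of $p/n$ or of the spectrum of $\Sigma$ is assumed.

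(b) We estimate the mean and variance from the residuals. This gives a valid LH test for every design, and we compute its local power.

(c) We give a necessary and sufficient condition for the GOE calibration.

(d) We show that the linearized calibration of the LR and BNP statistics holds exactly when $q=o(n^{1/3})$. We do not calibrate these two statistics for $q\gg n^{1/3}$.

LAP remove the regression fit by a perturbation of fixed rank, which is not available here. We compare with Gaussian errors instead. The block resolvent and the entrywise interpolation are taken from Knowles and Yin (2017). Differential equations for characteristic functions are used as in Lytova and Pastur (2009), and almost analytic extensions as in Najim and Yao (2016). The estimate that covers all $q$ at once is Lemma A.1.

Section 2 contains the asymptotic theory, and Section 3 specializes it to ridge shrinkage. The proofs are in the Appendix.

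## 2 Asymptotic theory

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and assume the following.

- **C1** (Moments) The entries of $\mathbf Z$ are i.i.d. with a fixed law of mean $0$, variance $1$ and finite excess kurtosis $\kappa=\mathbb EZ_{11}^4-3$.
- **C2** (Dimensions) $n\to\infty$, $p\asymp n$ and $1\le q\le k=O(n)$.
- **C3** (Spectral norm) $\|\Sigma\|=O(1)$.

The matrices $X$, $C$ and $\Sigma$ may otherwise vary arbitrarily with $n$. Throughout, $f$ is a fixed real function that is infinitely differentiable near
$$\mathcal X=\big[0,\ \limsup\|\Sigma\|(\sqrt p+\sqrt N)^2/n\big].$$
For fixed $k$ and convergent $p/n$, this is the interval used by LAP.

### 2.1 Preliminaries on random matrix theory

Let $\underline F$ be the companion Marčenko–Pastur law. Its support lies in $[0,\|\Sigma\|(1+\sqrt{p/n})^2]$, and its Stieltjes transform $\underline m$ solves
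$$z=-1/\underline m+n^{-1}\operatorname{tr}\{\Sigma(I+\underline m\Sigma)^{-1}\}.$$
For nonreal $z$ define
$$\Theta(z)=-\frac1{z\underline m(z)},\qquad D(z)=\{\Sigma/\Theta(z)-zI\}^{-1},\qquad \phi_i(z)=\{\Sigma^{T/2}D(z)\Sigma^{1/2}\}_{ii}.$$
We use three kernels, extended to $z_1=z_2$ by continuity:
$$\rho=\frac{z_1\Theta(z_1)-z_2\Theta(z_2)}{z_1-z_2}-1,\qquad \delta=\Theta(z_1)\Theta(z_2)\rho,\qquad \psi=\frac\kappa n\sum_{i=1}^p\phi_i(z_1)\phi_i(z_2).$$
The functions $\Theta$ and $\delta$ are the finite-$n$ versions of those in LAP. Partial fractions give
$$\rho(z_1,z_2)=\int r_{z_1}r_{z_2}\,d\underline F,\qquad r_z(x)=1+\frac{z\Theta(z)}{x-z}.\tag{2.1}$$

Multiply $f$ by a smooth cutoff equal to one near $\mathcal X$. The product has a compactly supported smooth extension $\tilde f$ to $\mathbb C$ such that $\tilde f(\bar z)=\overline{\tilde f(z)}$ and $\bar\partial\tilde f=O(|\operatorname{Im}z|^m)$ for every $m$. The Helffer–Sjöstrand formula (Dimassi and Sjöstrand, 1999, Chapter 8) states that, for real $x$,
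$$\tilde f(x)=\int\frac{d\nu_f(z)}{x-z},\qquad d\nu_f=\pi^{-1}\bar\partial\tilde f\,d^2z .$$
For analytic $f$ we take $\tilde f=f$ on a complex neighborhood of $\mathcal X$. Then $\int g\,d\nu_f=-(2\pi\mathrm i)^{-1}\oint fg\,dz$ for functions $g$ that are analytic outside a small neighborhood of $\mathcal X$.

Finally, put
$$\Omega=\int(\Theta-1)\,d\nu_f,\qquad \Delta_0=\int\frac{\delta(z,z)}{\Theta(z)}\,d\nu_f,\qquad \Psi_0=\int\frac{\psi(z,z)}{\Theta(z)}\,d\nu_f,$$
$$\Delta=2\iint\delta\,d\nu_f\,d\nu_f,\qquad \Delta_1=2\iint\delta(1+\rho)\,d\nu_f\,d\nu_f,\qquad \Psi=\iint\psi\,d\nu_f\,d\nu_f .$$
These are bounded real sequences. As in LAP, we estimate $\Theta$ by
$$\widehat\Theta(z)=\big[1-n^{-1}\operatorname{tr}\{\widehat\Sigma(\widehat\Sigma-zI)^{-1}\}\big]^{-1}.$$
Substituting it for $\Theta$ defines $\widehat\rho,\widehat\delta,\widehat\Omega,\widehat\Delta_0,\widehat\Delta$ and $\widehat\Delta_1$.

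### 2.2 Asymptotics under the null hypothesis

Since the size of $\mathbf M(f)$ may grow, we describe it through linear functionals. Let $A=A_n$ be any deterministic real symmetric $q\times q$ matrix with $\|A\|_F=1$. Set
$$T(A)=\sqrt n\operatorname{tr}\big[A\{\mathbf M(f)-\widehat\Omega I_q\}\big],\qquad d_j=(QAQ^T)_{jj}-\frac{\operatorname{tr}A}{n}P_{jj}.$$

**Theorem 2.1.** *Assume C1–C3 and $H_0$. For every such sequence $A$ and every real $t$,*
$$\mathbb E\,e^{\mathrm itT(A)}-\exp\{\mathrm it\mu(A)-t^2\sigma^2(A)/2\}\to0,$$
*where $\mu(A)$ and $\sigma^2(A)$ are the bounded sequences*
$$\mu(A)=\frac1{\sqrt n}\Big(\Delta_0\operatorname{tr}A-\Psi_0\sum_{j=1}^NP_{jj}d_j\Big),\qquad \sigma^2(A)=\Delta+\frac{(\operatorname{tr}A)^2}{n}\Delta_1+\Psi\sum_{j=1}^Nd_j^2 .$$

The GOE calibration amounts to taking $\mu=0$ and $\sigma^2=\Delta$. Let $h_j=(QQ^T)_{jj}$ be the leverages of the hypothesis, and let $h=\max_jh_j$.

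**Corollary 2.1.** *Assume also $\liminf\Delta>0$. Then $T(A)/\Delta^{1/2}\Rightarrow\mathcal N(0,1)$ for every sequence $A$ if and only if $q/n\to0$ and $\Psi h\to0$.*

**Remark 2.1.** Under the assumptions of LAP, $q$ is fixed, $h=O(1/n)$ and $\Delta$ converges. Theorem 2.1 and the Cramér–Wold device then give their GOE limit. Their Lemma 2.2 converts $\widehat\Omega$ to their deterministic centering.

**Remark 2.2.** A theorem covering all designs needs four moments. Take $f=1$, $\Sigma^{1/2}=I$ and $X=(1,0,\dots,0)$. Then $T(1)$ is $n^{-1/2}\sum_iZ_{i1}^2$ minus an independent variable. By symmetrization and the converse of the classical central limit theorem, it is tight only if $\mathbb EZ_{11}^4<\infty$.

**Lemma 2.1.** *Under C1–C3, $\Delta_1\ge\Delta\ge0$ and*
$$\sigma^2(A)\ge\{1+\min(\kappa,0)/2\}\Delta-o(1).$$
*Moreover, $\liminf\Delta>0$ if $f>0$ on $\mathcal X$ and $\liminf p^{-1}\operatorname{tr}\Sigma>0$.*

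Note that $\kappa>-2$ unless $Z_{11}$ is a random sign.

The kernel $\psi$ depends on $\kappa$ and on the unobserved square root $\Sigma^{1/2}$. We estimate it as a whole, in the spirit of the residual-based kurtosis estimators of Calhoun (2011) and Bai et al. (2023). With $\widehat\epsilon_j$ the $j$th column of $\mathbf YP$, define
$$\Gamma_j(z)=\widehat\Theta^2(z)\Big[n^{-1}\widehat\epsilon_j^{\,T}(\widehat\Sigma-zI)^{-1}\widehat\epsilon_j-P_{jj}\{1-1/\widehat\Theta(z)\}\Big],$$
$$\widehat\psi(z_1,z_2)=\frac{n\sum_j\Gamma_j(z_1)\Gamma_j(z_2)-2\widehat\delta(z_1,z_2)\sum_jP_{jj}^2}{\sum_{j,l}P_{jl}^4}.\tag{2.2}$$
Substitution now defines $\widehat\Psi_0,\widehat\Psi,\widehat\mu(A)$ and $\widehat\sigma^2(A)$.

**Lemma 2.2.** *Under C1–C3, and for any $B$, each of $\widehat\Omega,\widehat\Delta_0,\widehat\Delta,\widehat\Delta_1,\widehat\Psi_0,\widehat\Psi$ differs from its target by $o_P(1)$.*

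**Theorem 2.2.** *Assume C1–C3, $H_0$ and $\liminf\sigma^2(A)>0$. Then*
$$\{T(A)-\widehat\mu(A)\}/\widehat\sigma(A)\Rightarrow\mathcal N(0,1).$$
*For $A=A_0:=q^{-1/2}I_q$, this reads*
$$\widehat T^{\rm LH}=\frac{\sqrt{n/q}\,\{\operatorname{tr}\mathbf M(f)-q\widehat\Omega\}-\widehat\mu(A_0)}{\widehat\sigma(A_0)}\Rightarrow\mathcal N(0,1).$$

The test rejects when $\widehat T^{\rm LH}>u_\alpha$, the upper $\alpha$ quantile of $\mathcal N(0,1)$. Because the sequences are arbitrary, its size converges uniformly over designs when $\kappa>-2$, $f>0$ on $\mathcal X$ and $\liminf p^{-1}\operatorname{tr}\Sigma>0$.

The LR and BNP statistics are $\operatorname{tr}g_r(\mathbf M(f))$ with $g_1(x)=\log(1+x)$ and $g_2(x)=x/(1+x)$. LAP calibrate them through
$$T_r=\sqrt{n/q}\,\{\operatorname{tr}g_r(\mathbf M(f))-qg_r(\widehat\Omega)\}/g_r'(\widehat\Omega).$$

**Theorem 2.3.** *Assume C1–C3, $H_0$, $\kappa>-2$, $f>0$ on $\mathcal X$ and $\liminf p^{-1}\operatorname{tr}\Sigma>0$. Let $r\in\{1,2\}$. If $q^3/n$ is bounded, then*
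$$T_r=T(A_0)-\frac{r\Delta}{4(1+\Omega)}\sqrt{q^3/n}+o_P(1).$$
*If $q^3/n\to\infty$, then $T_r\to-\infty$ in probability. Consequently $\{T_r-\widehat\mu(A_0)\}/\widehat\sigma(A_0)\Rightarrow\mathcal N(0,1)$ if and only if $q^3/n\to0$.*

### 2.3 Asymptotic power under local alternatives

Put $\Xi=n^{-1/2}BXQ$, which vanishes exactly under $H_0$.

**Theorem 2.4.** *Assume C1–C3, $\liminf\sigma^2(A_0)>0$ and $\|\Xi\|_F^2=O(\sqrt{q/n})$. Then*
$$\mathbb P(\widehat T^{\rm LH}>u_\alpha)=\mathbb P\Big(\mathcal N(0,1)>u_\alpha-\frac{\sqrt{n/q}}{\sigma(A_0)}\int\operatorname{tr}\{\Xi^TD(z)\Xi\}\,d\nu_f\Big)+o(1).$$

## 3 Ridge regularization

Let $f(x)=(x-\ell)^{-1}$ with $\ell<0$. The estimated kernels are rational, vanish at infinity, and have their poles in $[0,\|\widehat\Sigma\|]$. By Cauchy's formula, with probability tending to one, integration against $\nu_f$ is evaluation at $\ell$. The test therefore has a closed form.

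**Algorithm 3.1** (Ridge LH test for an arbitrary design).

1. Compute $\widehat\Theta=\widehat\Theta(\ell)$, $\widehat\rho=\widehat\Theta+\ell\,\widehat\Theta'(\ell)-1$ and $\widehat\delta=\widehat\Theta^2\widehat\rho$. Compute $\widehat\psi=\widehat\psi(\ell,\ell)$ from (2.2).
2. With $d_j=q^{-1/2}(h_j-qP_{jj}/n)$, set
$$\widehat\mu=\frac{\sqrt q\,\widehat\delta-\widehat\psi\sum_jP_{jj}d_j}{\sqrt n\,\widehat\Theta},\qquad \widehat\sigma^2=2\widehat\delta\Big\{1+\frac qn(1+\widehat\rho)\Big\}+\widehat\psi\sum_jd_j^2 .$$
3. Reject $H_0$ if $\sqrt{n/q}\,\{\operatorname{tr}\mathbf M(f)-q(\widehat\Theta-1)\}>\widehat\mu+u_\alpha\widehat\sigma$.

In one-way MANOVA with equal group sizes, $h_j=q/N$ and $P_{jj}=n/N$. Hence $d_j=0$ and kurtosis plays no role, even if each group has only two members. The corrections involving $q/n$ remain.

## References

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

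Bai, Z., Jiang, D., Yao, J. and Zheng, S. (2013). Testing linear hypotheses in high-dimensional regressions. *Statistics* 47. arXiv:1206.0867.

Bai, Z., Li, H. and Pan, G. (2019). Central limit theorem for linear spectral statistics of large dimensional separable sample covariance matrices. *Bernoulli* 25. arXiv:1611.08979.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Calhoun, G. (2011). Hypothesis testing in linear regression when $k/n$ is large. *J. Econometrics* 165, 163–174.

Dimassi, M. and Sjöstrand, J. (1999). *Spectral Asymptotics in the Semi-Classical Limit*. Cambridge University Press.

He, Y., Jiang, T., Wen, J. and Xu, G. (2021). Likelihood ratio test in multivariate linear regression: from low to high dimension. *Statist. Sinica* 31. arXiv:1812.06894.

Knowles, A. and Yin, J. (2017). Anisotropic local laws for random matrices. *Probab. Theory Related Fields* 169, 257–352.

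Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 1273–1282.

Li, H. (2025). Ridge-regularized largest root test for high-dimensional general linear hypotheses. arXiv:2504.15510.

Li, H. (2026). Adaptable regularized CCA tests for independence of high-dimensional random vectors. arXiv:2607.10500.

Li, H., Aue, A. and Paul, D. (2020). High-dimensional general linear hypothesis tests via non-linear spectral shrinkage. *Bernoulli* 26. Statement numbers refer to arXiv:1810.02043.

Li, Y., Pan, G. and Zhou, W. (2026). When is Hotelling's $T^2$ asymptotically $F$-distributed? arXiv:2610.12903.

Lou, Z., Zhang, X. and Wu, W. B. (2023). High dimensional analysis of variance in multivariate linear regression. arXiv:2301.04209.

Lytova, A. and Pastur, L. (2009). Central limit theorem for linear eigenvalue statistics of random matrices with independent entries. *Ann. Probab.* 37, 1778–1840.

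Najim, J. and Yao, J. (2016). Gaussian fluctuations for linear spectral statistics of large random covariance matrices. *Ann. Appl. Probab.* 26, 1837–1887.

Pan, G. and Zhou, W. (2011). Central limit theorem for Hotelling's $T^2$ statistic under large dimension. *Ann. Appl. Probab.* 21, 1860–1910.

Ren, J., Han, X., Yang, Q. and Chen, Y. (2026). Central limit theorem for linear spectral statistics of high-dimensional separable covariance matrices under general conditions. arXiv:2612.01336.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55, 331–339.

Yang, Y. and Pan, G. (2015). Independence test for high dimensional data based on regularized canonical correlation coefficients. *Ann. Statist.* 43, 467–500.

Yin, Y. Q., Bai, Z. and Krishnaiah, P. R. (1988). On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields* 78, 509–521.

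## Appendix: Proofs

### A.1 Preparation

Put $V=n^{-1/2}\Sigma^{1/2}\mathbf Z$, $S=VPV^T=\widehat\Sigma$ and $G=(S-zI)^{-1}$. Define
$$a=\Sigma^{T/2}G\Sigma^{1/2},\qquad b=\Sigma^{T/2}GV,\qquad c=V^TGV,$$
$$W=\frac1{\sqrt n}\begin{pmatrix}0&\mathbf Z\\ \mathbf Z^T&0\end{pmatrix},\qquad R=\begin{pmatrix}a&bP\\ Pb^T&PcP-P\end{pmatrix}.$$
Under C1 and C2, $\|\mathbf Z\|\le(1+o_P(1))(\sqrt p+\sqrt N)$ (Yin, Bai and Krishnaiah, 1988). Under $H_0$ we may therefore replace $\mathbf M(f)$ by $\int Q^TcQ\,d\nu_f$.

*Truncation.* Choose $\varepsilon_n\to0$ such that $t_n=\varepsilon_n\sqrt n\to\infty$ and $\varepsilon_n^{-4}\mathbb E[Z_{11}^4;|Z_{11}|>t_n]\to0$. Then
$$\pi_n:=t_n^{-2}\mathbb E[Z_{11}^2;|Z_{11}|>t_n]=o(n^{-2}).$$
If $\pi_n>0$, let $\mathcal E$ be the union of $\{|Z_{11}|>t_n\}$ and an independent event of probability $\pi_n$. We have $\pi_n\le\mathbb P(\mathcal E)\le2\pi_n$ and $\mathbb E[Z_{11}^2\mid\mathcal E]\le2t_n^2$. On $\mathcal E$, replace $Z_{11}$ by its conditional mean plus or minus its conditional standard deviation, using an independent fair sign. Do this independently for every entry.

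The matrix changes with probability $o(1)$. The new entries have mean zero, variance one and modulus at most $2t_n$. Since $t_n^4\pi_n\to0$, their fourth powers are uniformly integrable and their excess kurtosis $\kappa_n$ tends to $\kappa$. Denote their third moment by $\kappa_3$.

*Interpolation.* For $\vartheta\in[0,1]$, let each entry independently have the truncated law with probability $\vartheta$, and the standard normal law otherwise. Estimates are uniform in $\vartheta$ unless its value is specified. A bar over a random quantity denotes its expectation at $\vartheta=0$.

The index $i$ runs over the first $p$ coordinates of $\mathbb R^{p+N}$ and $j$ over the last $N$. An unlabelled sum is over all pairs $(i,j)$. For a given pair, $W^x$ is $W$ with $Z_{ij}$ replaced by $x$. Let $x_\vartheta$ have the entry law at $\vartheta$ and be independent of $W$. Differentiating the product measure gives
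$$\partial_\vartheta\mathbb E\,g(W)=\sum\mathbb E\{g(W^{x_1})-g(W^{x_0})\}.\tag{A.1}$$
Write $\langle x\rangle=(1+|x|/\sqrt n)^m$, where $m$ is a fixed exponent that may increase from line to line. For $x=x_\vartheta$,
$$\mathbb E\,x^4\langle x\rangle=O(1),\qquad \mathbb E|x|^r\langle x\rangle=o(n^{(r-4)/2})\quad(r>4).\tag{A.2}$$

Also, $\max|Z_{ij}|/\sqrt n\to0$ in every $L^r$, and $\|W\|$ is bounded in every $L^r$. For the second claim, condition on which entries are normal and split $\mathbf Z$ accordingly. By Latała (2005), a $p\times N$ matrix with independent centered entries and bounded fourth moments has expected norm $O(\sqrt{p+N})$. The norms of the two parts are sub-Gaussian about their means at scales $t_n$ and $1$, by convex and Gaussian concentration (Boucheron, Lugosi and Massart, 2013).

*Conventions.* Spectral parameters lie in a bounded subset of $\mathbb C\setminus\mathbb R$, and $\eta$ is the smallest of the values $|\operatorname{Im}z|$ involved. Constants may contain a fixed power of $1/\eta$. We write $U\prec U'$ for the pointwise bound $|U|\le O(1)(1+\|W\|)^mU'$. We write $U\simeq U'$ if $\mathbb E|U-U'|\to0$. A quantity that is $\prec1$ and tends to zero in probability does so in every $L^r$.

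Call a boundedly supported complex measure $\nu$ *admissible* if it is conjugation-symmetric and $\int|\operatorname{Im}z|^{-m}d|\nu|<\infty$ for all $m$. The measure $\nu_f$ is admissible. Limits below are first taken for fixed spectral parameters. The errors are also $O(\eta^{-m})$, so they can be integrated against admissible measures by dominated convergence.

Put $s=n^{-1}\operatorname{tr}(Pc)$ and $\omega=1/(1-\bar s)$, so that $\widehat\Theta=1/(1-s)$. On the range of $P$,
$$PcP-P=z(PV^TVP-zI)^{-1}.\tag{A.3}$$
A probability measure on $[0,\lambda]$ has a Stieltjes transform whose imaginary part has the sign of $\operatorname{Im}z$ and modulus at least $\eta/(\lambda+|z|)^2$. Together with (2.1), this gives $\widehat\Theta,\widehat\rho\prec1$ and $\Theta,\omega,\rho=O(1)$. Moreover $\|D\|\le1/\eta$, because $\operatorname{Im}(z\underline m)\operatorname{Im}z\ge0$.

At $\vartheta=0$ the matrix $S$ is Wishart. The Marčenko–Pastur theorem (Silverstein, 1995), applied along subsequences, says that the Lévy distance between its companion spectral distribution and $\underline F$ tends to zero in probability. In particular $\omega-\Theta\to0$.

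### A.2 A concentration lemma

With $\mathcal S=\operatorname{diag}(\Sigma^{1/2},P)$, block inversion gives
$$R=\mathcal S^T\{\mathcal SW\mathcal S^T-\operatorname{diag}(zI_p,I_N)\}^{-1}\mathcal S.$$
Hence $R(W')-R(W)=-R(W)(W'-W)R(W')$.

A *word* is a sum of a bounded number of products, each with a bounded number of factors. Each factor is $W$, some $R(z)$, or a deterministic matrix of bounded norm. Blocks are identified with their zero-padded versions. Thus $V,S,a,b,c$ are words, and so is $G=-z^{-1}I+z^{-2}V(PcP-P)V^T$. Every word satisfies $\|\Phi\|\prec1$. Telescoping gives
$$\Phi(W')-\Phi(W)=\sum_l\Phi_l'(W)(W'-W)\Phi_l''(W')\tag{A.4}$$
for a bounded number of words $\Phi_l',\Phi_l''$.

**Lemma A.1.** *Let $\Phi,\Phi'$ be words. The following hold uniformly over deterministic $K$ with $\|K\|_F\le1$.*

*(a) $\mathbb E|\operatorname{tr}K(\Phi-\bar\Phi)|^2=O(1/n)$ and $\mathbb E|\operatorname{tr}K(\Phi-\bar\Phi)|^4=o(1/n)$.*

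*(b) For $H=\Phi K\Phi'$, both $\mathbb E\sum_u|H_{uu}-\bar H_{uu}|^2$ and $\mathbb E\sum_{u,u'}|H_{uu'}-\bar H_{uu'}|^4$ tend to zero.*

*Proof.* Let $F=\sqrt n\operatorname{tr}(K\Phi)$, $\partial=\partial/\partial Z_{ij}$ and $E=e_ie_j^T+e_je_i^T$. By (A.4), $\partial^rF$ is a bounded sum of terms
$$n^{(1-r)/2}\operatorname{tr}(\Phi_0K\Phi_1E\Phi_2E\cdots\Phi_rE).\tag{A.5}$$
Each trace is a sum of products of one entry of $\Phi_0K\Phi_1$ and $r-1$ entries of words. All indices lie in $\{i,j\}$.

For $u\in\{i,j\}$, apply (A.4) to $K\Phi_1(W^x)e_u$. Its norm is $\prec\langle x\rangle$ times a sum of terms $\|K\Phi_*(W)e_i\|+\|K\Phi_*(W)e_j\|$, where $\Phi_*$ runs over a fixed list of words. Since $\|K\Phi_*\|_F\prec1$, there are weights $w_u=w_u(W)\ge0$ with $\sum_uw_u^2\prec1$ such that
$$|\partial^rF(W^x)|\le n^{(1-r)/2}v\,\langle x\rangle,\qquad v=w_i+w_j,\quad1\le r\le5.\tag{A.6}$$
Every row and column of $\mathbf Z$ has squared length at most $n\|W\|^2$. Therefore
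$$\sum v^2(1+Z_{ij}^2)\prec n,\qquad \sum v(1+Z_{ij}^2)\prec n^{3/2}.\tag{A.7}$$

Suppressing the pair $(i,j)$, put
$$\alpha_r=\partial^rF(W^0)/r!,\qquad \beta_r=\partial^rF(W)/r!,\qquad J(x)=F(W^x)-F(W^0).$$
By (A.6),
$$|\alpha_r-\beta_r|\prec n^{-r/2}v|Z_{ij}|\qquad(r\le4).\tag{A.8}$$
Formula (A.5) gives $\sum|\beta_1|^2\prec1$, and hence $\sum|\alpha_1|^2\prec1$. Moreover $|J(x)|\le|\alpha_1x|+n^{-1/2}vx^2\langle x\rangle$. For $x=x_\vartheta$, (A.2) and (A.7) now give
$$\mathcal J:=\sum\mathbb E_x|J(x)|^2\prec1,\qquad \sum\mathbb E|J(x)|^4=o(n).\tag{A.9}$$
The function $J$ depends only on $W^0$, so $J(Z_{ij})$ has the law of $J(x)$. The Efron–Stein inequality, $\operatorname{Var}g(W)\le\sum\mathbb E|g(W^x)-g(W^0)|^2$, yields $\operatorname{Var}F=O(1)$.

For the mean, expand (A.1) to third order. The first two moments match, so
$$|\partial_\vartheta\mathbb EF|\le O(1)\sum\mathbb E(|\alpha_3|+n^{-3/2}v).$$
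When $r=3$, each product in (A.5) contains an entry at $(i,j)$ or $(j,i)$, because there are an odd number of factors $E$. If that entry belongs to $\Phi_0K\Phi_1$, Cauchy–Schwarz bounds the absolute sum of the products by $\prec n$. If it belongs to another word $\Phi_l$, the bound is $\prec(\sum v^2)^{1/2}\|\Phi_l\|_F\prec n$. Thus $\sum|\beta_3|\prec1$. With (A.7) and (A.8), this gives $\mathbb EF-\bar F=O(1)$ and proves the first claim in (a).

Let $F^\circ=F-\bar F$. Apply Efron–Stein to $|F^\circ|^2$, using $|F^\circ(W^0)|\le|F^\circ|+|J(Z_{ij})|$. This gives
$$\operatorname{Var}|F^\circ|^2\le O(1)\Big\{\mathbb E(|F^\circ|^2\mathcal J)+\sum\mathbb E|J(x)|^4\Big\}\le O(1)(\mathbb E|F^\circ|^4)^{1/2}+o(n).$$
Hence $\mathbb E|F^\circ|^4=o(n)$, which completes (a).

For (b), consider the norm
$$|H|_*=\Big(\sum_u|H_{uu}|^2\Big)^{1/2}+\Big(\sum_{u,u'}|H_{uu'}|^4\Big)^{1/4}.$$
Since $|H|_*\le2\|H\|_F\prec1$, it suffices to show that $\mathbb E|H-\bar H|_*\to0$.

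First suppose $\|K\|\le\epsilon<1$. Part (a), applied to the word $H/\epsilon$, bounds the diagonal contribution by $O(\epsilon)$. The other contribution is $O(\epsilon^{1/2})$, because $\sum_{u,u'}|H_{uu'}|^4\le\|H\|^2\|H\|_F^2\prec\epsilon^2$.

Next suppose $K$ has rank one. Then $H=yy'^T$, where $y$ and $y'$ are words applied to deterministic vectors of length at most one. Part (a) gives $\mathbb E\|y-\bar y\|_4^4\to0$, and likewise for $y'$. Since $|yy'^T|_*\le2\|y\|_4\|y'\|_4$, we get $\mathbb E|H-\bar y\bar y'^T|_*\to0$. Jensen's inequality at $\vartheta=0$ then gives $|\bar H-\bar y\bar y'^T|_*\to0$.

By its singular value decomposition, a general $K$ is a sum of at most $\epsilon^{-2}$ rank-one matrices and a matrix of norm at most $\epsilon$. Let $n\to\infty$ and then $\epsilon\to0$. ∎

### A.3 A linearized statistic

From now on, $K$ is a deterministic real symmetric $N\times N$ matrix that has trace zero, commutes with $P$, and satisfies $\|K\|_F=O(1)$. Decompose it as
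$$K=K_1+K_P,\qquad K_P=K_2-\tau P,$$
where $PK_1=0$, $K_2=PK_2P$, $\operatorname{tr}K_2=0$ and $\tau=\operatorname{tr}K_1/n$. The three components are orthogonal, so $\tau=O(n^{-1/2})$. Define
$$L=K_1+\omega^2K_P,\qquad F(K,z)=\sqrt n\{\operatorname{tr}(Lc)+n\tau(\omega-1)^2\}.$$

**Proposition A.1.** *Let $F=\sum_l\int F(K^{(l)},z)\,d\nu_l$, with finitely many fixed admissible measures $\nu_l$. Then $F$ is real, $F^2$ is uniformly integrable at $\vartheta=1$, and there*
$$\mathbb Ee^{\mathrm itF}-\exp(\mathrm it\mathfrak m-t^2\mathfrak v/2)\to0 .$$
*The numbers $\mathfrak m$ and $\mathfrak v$ are obtained by summing and integrating the kernels*
$$\mathfrak m(K,z)=\frac1{\Theta(z)}\Big\{\sqrt n\,\tau\,\delta(z,z)-\frac{\psi(z,z)}{\sqrt n}\sum_jP_{jj}K_{jj}\Big\},$$
$$\mathfrak v(K,z_1;K',z_2)=2\delta\,\{\operatorname{tr}(KK')+n\tau\tau'\rho\}+\psi\sum_jK_{jj}K_{jj}' .$$

The proposition is proved in Sections A.4 and A.5.

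*Proof of Theorem 2.1.* Take $K_1=QAQ^T$ and $K_2=0$. Then $K_{jj}=d_j$ and $\|K\|_F^2=1+(\operatorname{tr}A)^2/n\le1+q/n$. From $\widehat\Theta-\omega=\widehat\Theta\omega(s-\bar s)$ we obtain
$$\widehat\Theta-1=\omega^2s-(\omega-1)^2+\widehat\Theta\omega^2(s-\bar s)^2 .$$
Consequently
$$T(A)=\int\big\{F(K,z)-n^{3/2}\tau\,\widehat\Theta\omega^2(s-\bar s)^2\big\}\,d\nu_f .$$
Lemma A.1(a) gives $\mathbb E|s-\bar s|^4=o(n^{-3})$, so the second term is negligible. The kernels of Proposition A.1 integrate to $\mu(A)$ and $\sigma^2(A)$. ∎

### A.4 Gaussian errors

In this section $\vartheta=0$. The matrices $VP$ and $V(I-P)$ are independent. Each is invariant in law under orthogonal maps of the corresponding subspace of $\mathbb R^N$, and these maps leave $S$ unchanged. Also $\mathbb E(VK_1V^T)=\tau\Sigma$.

A subscript $1$ or $2$ on $G,b,c,\omega,\Theta$ indicates the argument $z_1$ or $z_2$. Expectations are analytic and locally bounded in these arguments. By Cauchy's formula, limits established for $z_1\ne z_2$ therefore extend to $z_1=z_2$. Put
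$$\Lambda=b_1^Tb_2=V^TG_1\Sigma G_2V,\qquad H=ULU^T,\qquad U=\begin{pmatrix}b\\ Pc-I\end{pmatrix}.$$

**Lemma A.2.**

*(a) $\|\bar G-D\|\to0$ and $n^{-1}\operatorname{tr}a\simeq\Theta-1$.*

*(b) $\|\mathbb E\,G_1(\Sigma-\Theta_1\Theta_2S)G_2\|\to0$. Moreover $n^{-1}\operatorname{tr}(\Sigma G_1SG_2)\simeq\rho$ and $n^{-1}\operatorname{tr}(\Sigma G_1\Sigma G_2)\simeq\delta$.*

*(c) Let each of $\Phi,\Phi'$ be $c$, $c-I$ or $\Lambda$. Put $\lambda=n^{-1}\operatorname{tr}(P\bar\Phi)$, and define $\lambda'$ likewise. Then $\mathbb E(P\Phi K_2\Phi'P)=\{\lambda\lambda'+o(1)\}K_2$.*

*(d) $\|\bar H-\operatorname{diag}(0,K)\|_F\to0$.*

*Proof.* Let $o_1,\dots,o_n$ be an orthonormal basis of the range of $P$. Then $S$ is the sum of the outer products of the independent $\mathcal N(0,\Sigma/n)$ vectors $Vo_l$. Let $y=Vo_1$, and let $G^\circ$ be the resolvent of $S-yy^T$. We have $Gy=(1-y^TGy)G^\circ y$.

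The scalar factor $1-y^TGy$ has mean $1/\omega$ and, by Lemma A.1, variance $O(1/n)$. For a deterministic unit vector $u$, both $u^TG^\circ y$ and $\|(G-G^\circ)u\|$ are $O(n^{-1/2})$ in every $L^r$. Exchangeability and the independence of $y$ and $G^\circ$ thus give, in operator norm,
$$\mathbb E(GS)=\omega^{-1}\bar G\Sigma+o(1),\qquad \mathbb E(G_1SG_2)=(\omega_1\omega_2)^{-1}\mathbb E(G_1\Sigma G_2)+o(1).$$
Since $GS=I+zG$, the first relation gives $\bar GD^{-1}=I+o(1)$. Its trace gives $n^{-1}\operatorname{tr}\bar a=\omega-1+o(1)$. With Lemma A.1, this proves (a). Part (b) follows from (a), the second relation, and
$$G_1SG_2=(z_1G_1-z_2G_2)/(z_1-z_2).\tag{A.10}$$

In (c), the left side is linear in $K_2$ and commutes with orthogonal conjugation on the range of $P$. Such a map is a multiple of the identity on traceless symmetric matrices. Testing it on $o_1o_1^T-o_2o_2^T$ identifies the multiple as $\mathbb E(\Phi_{11}\Phi'_{11}-\Phi_{12}\Phi'_{21})$, with entries in the basis $(o_l)$. By Lemma A.1 this is $\lambda\lambda'+o(1)$.

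In (d), the off-diagonal blocks of $\bar H$ vanish by the symmetry $V\mapsto-V$. The upper block is
$$\tau\,\Sigma^{T/2}\,\mathbb E\{G(\Sigma-\omega^2S)G\}\,\Sigma^{1/2},$$
which has Frobenius norm $o(1)$ by (b). The lower block has three contributions:

- $K_1$ contributes $K_1+\tau\{\rho(z,z)+o(1)\}P$, by (b).
- $\omega^2K_2$ contributes $\{1+o(1)\}K_2$, by (c).
- $-\tau\omega^2P$ contributes $-\tau\omega^2\mathbb E(PcP-P)^2=-\tau\{1+\rho(z,z)+o(1)\}P$, by invariance, (A.3) and (2.1).

Their sum is $K$, up to $o(1)$ in Frobenius norm. ∎

We now prove the normal approximation at $\vartheta=0$. Differentiation gives
$$\partial b=n^{-1/2}\{ae_ie_j^T(I-Pc)-bPe_je_i^Tb\},\qquad \nabla_{\mathbf Z}F(K,z)=2bL(I-cP).$$
Let $\widetilde L=K_1+\omega K_P$, $u=b\widetilde L$ and $\mathcal D=\sum(Z_{ij}u_{ij}-\partial u_{ij})$. Since $\operatorname{tr}\widetilde L=n\tau(1-\omega)=\omega\operatorname{tr}(K_P\bar c)$,
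$$\mathcal D=\sqrt n\Big\{\operatorname{tr}(\widetilde Lc)+\omega\,\frac{\operatorname{tr}a}{n}\operatorname{tr}K_P(c-\bar c)\Big\}+\frac{\omega}{\sqrt n}\operatorname{tr}(K_Pb^Tb).$$
The variable $\sqrt n\operatorname{tr}K_P(c-\bar c)$ is bounded in $L^2$. We may therefore replace $n^{-1}\operatorname{tr}a$ by $\omega-1$, which turns the first term into $F(K,z)$. By Lemmas A.1 and A.2(b), the last term is $\simeq-\sqrt n\,\tau\Theta\rho(z,z)$. Hence
$$F(K,z)\simeq\mathcal D+\sqrt n\,\tau\,\delta(z,z)/\Theta(z).\tag{A.11}$$

Next, form $u$ from $(K,z_1)$ and $L'$ from $(K',z_2)$. Then
$$\tfrac12\sum u_{ij}\,\partial F(K',z_2)=\operatorname{tr}(\Lambda L'\widetilde L)-\omega_1\operatorname{tr}(\Lambda L'c_2K_P).\tag{A.12}$$
Both traces concentrate around their means by Lemma A.1. Invariance and Lemma A.2(b) give $\bar\Lambda=\delta(I-P)+\rho P+o(1)$ in operator norm. Thus
$$\operatorname{tr}(\Lambda L'\widetilde L)\simeq\delta\operatorname{tr}(K_1K_1')+\Theta_2\delta\{\operatorname{tr}(K_2K_2')+n\tau\tau'\}.$$
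For the second trace, the expectations of $P\Lambda K_1'c_2P$ and $P\Lambda Pc_2P$ are multiples of $P$. The term containing $K_2'$ is covered by Lemma A.2(c). Therefore
$$\omega_1\operatorname{tr}(\Lambda L'c_2K_P)\simeq(\Theta_2-1)\delta\operatorname{tr}(K_2K_2')-\tau\tau'\Theta_1\,\mathbb E\operatorname{tr}\{\Sigma G_2(\Sigma-\Theta_2^2S)G_2SG_1\}.$$
Insert (A.10) for $G_2SG_1$ and use Lemma A.2(b). The last term, including its sign, becomes $-n\tau\tau'\delta\,z_1(\Theta_1-\Theta_2)/(z_1-z_2)+o(1)$. Because
$$\Theta_2+z_1\frac{\Theta_1-\Theta_2}{z_1-z_2}=1+\rho,$$
the expression (A.12) is $\simeq\delta\{\operatorname{tr}(KK')+n\tau\tau'\rho\}$.

Now sum and integrate $u$ and $\mathcal D$ as in the definition of $F$. Gaussian integration by parts gives
$$\mathbb E(\mathcal De^{\mathrm itF})=\mathrm it\,\mathbb E\Big(e^{\mathrm itF}\sum u_{ij}\,\partial F\Big).$$
Let $\mathfrak m_0,\mathfrak v_0$ be $\mathfrak m,\mathfrak v$ with $\psi$ set to zero, and let $\chi_\vartheta(t)=\mathbb Ee^{\mathrm itF}$. We have shown that $\chi_0'=(\mathrm i\mathfrak m_0-t\mathfrak v_0)\chi_0+o(1)$, locally uniformly in $t$. Hence
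$$\chi_0(t)=\exp(\mathrm it\mathfrak m_0-t^2\mathfrak v_0/2)+o(1).\tag{A.13}$$
Since $\mathbb E\mathcal D=0$, (A.11) also shows that $\bar F=O(1)$.

### A.5 General errors

*Step 1: the derivatives.* Increasing $Z_{ij}$ by $\sqrt n\,y$ increases $\operatorname{tr}(Lc)$ by exactly
$$\frac{-2yH_{ij}(1+yR_{ij})+y^2N_{ij}}{(1+yR_{ij})^2-y^2R_{ii}R_{jj}},\qquad N_{ij}=H_{ii}R_{jj}+R_{ii}H_{jj}.\tag{A.14}$$
To see this, replace $P$ by $P+\epsilon L$ in the definitions of $S$ and $R$ in Section A.1. The change of entry perturbs $S$ by a matrix of rank at most two. By the determinant lemma, it multiplies $\det(S-zI)$ by the denominator of (A.14). At $\epsilon=0$ we have $\partial_\epsilon\log\det(S-zI)=\operatorname{tr}(Lc)$ and $\partial_\epsilon R=-H$. Taking the logarithmic derivative gives (A.14).

Enlarge the weights in (A.6) so that $w_u\ge\|He_u\|$. Expanding (A.14) gives, for $F(K,z)$,
$$\beta_1=-2H_{ij},\qquad \beta_2=n^{-1/2}(N_{ij}+2H_{ij}R_{ij}),$$
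$$\beta_3=-2n^{-1}(H_{ij}R_{ii}R_{jj}+R_{ij}N_{ij}+H_{ij}R_{ij}^2),$$
$$\beta_4-n^{-3/2}N_{ij}R_{ii}R_{jj}\prec n^{-3/2}v|R_{ij}|.$$
Define the deterministic arrays
$$\beta_2^\circ=n^{-1/2}\phi_iK_{jj},\qquad \beta_4^\circ=-n^{-3/2}\phi_i^2K_{jj}P_{jj}/\Theta .$$
Enlarge the weights again so that $|\beta_r^\circ|\le n^{(1-r)/2}v$.

By Lemmas A.1(b) and A.2(d), the diagonal of $H$ is within $o_P(1)$ of that of $\operatorname{diag}(0,K)$ in Euclidean norm. By Lemma A.1(a), $\mathbb E\sum_u|R_{uu}-\bar R_{uu}|^2=O(1)$. Also $\bar R_{ii}=\phi_i+o(1)$ and $\bar R_{jj}=-P_{jj}/\Theta+o(1)$, uniformly in $i$ and $j$. Cauchy–Schwarz, with $\|H\|_F\prec1$ and $\|R\|_F\prec\sqrt n$, now gives
$$\sum|\beta_2-\beta_2^\circ|^2\simeq0,\qquad \sum|\beta_4-\beta_4^\circ|\simeq0 .\tag{A.15}$$

We also have
$$\sum|\beta_1|^4\simeq0,\qquad \sum\beta_1\beta_2^\circ\simeq0,\qquad \sum\beta_3\simeq0 .\tag{A.16}$$
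Since $\bar H_{ij}=0$, the first claim is Lemma A.1(b). The second follows from Lemma A.1(a) and $\sum|\beta_2^\circ|^2=O(1)$. It remains true if the two factors are formed from different pairs $(K,z)$.

For the third claim, Cauchy–Schwarz gives $\sum H_{ij}R_{ij}^2\prec\sqrt n$. Next, $\sum R_{ij}N_{ij}\prec\sqrt n$, because it consists of bilinear forms of $R$ in the diagonals of $H$ and $R$. Finally, replacing $R$ by $\bar R$ in $\sum H_{ij}R_{ii}R_{jj}$ costs $O(\sqrt n)$ in $L^1$. What remains is the trace of $H$ against a deterministic matrix of Frobenius norm $O(n)$, with Gaussian mean zero. By Lemma A.1(a) it is $O(\sqrt n)$ in $L^2$.

By Minkowski's inequality, (A.6)–(A.9), (A.15) and (A.16) carry over to the statistic $F$ of Proposition A.1, with all arrays summed and integrated. We work with this real statistic from now on.

*Step 2: a Lindeberg condition.* Let $x$ have any of the interpolating laws, independently of $W$. By (A.2), (A.6) and (A.7),
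$$\sum\mathbb E\{J(x)-\alpha_1x-\alpha_2x^2\}^2\to0,\qquad \sum\mathbb E\Big|J(x)-\sum_{r=1}^4\alpha_rx^r\Big|\to0 .\tag{A.17}$$
We claim that
$$\sum\mathbb E\min\{J(x)^2,|J(x)|^3\}\to0 .\tag{A.18}$$
In view of (A.17), it suffices to treat $\alpha_1x$ and $\alpha_2x^2$ separately.

By (A.8), $\sum|\alpha_1-\beta_1|^4\prec\max Z_{ij}^2/n$. Thus (A.16) gives $\sum\alpha_1^4\simeq0$. Since $\sum\alpha_1^2\prec1$, it follows that $\sum|\alpha_1|^3\simeq0$.

For the other term, we have $\sum\alpha_2^2\prec1$, $\max|\alpha_2|\prec n^{-1/2}$ and
$$\min(\alpha_2^2x^4,|\alpha_2|^3x^6)\le\alpha_2^2x^4\big(\mathbf 1\{|x|>n^{1/8}\}+n^{1/4}|\alpha_2|\big).$$
Uniform integrability of $x^4$ completes the proof of (A.18).

*Step 3: comparison.* Apply (A.1) to $e^{\mathrm itF}$. Expand $e^{\mathrm itJ}$ to second order, with the remainder controlled by (A.18), and use (A.17). We obtain
$$\partial_\vartheta\chi_\vartheta=\sum\mathbb E\,e^{\mathrm itF(W^0)}\Big\{\kappa_3(\mathrm it\alpha_3-t^2\alpha_1\alpha_2)+\kappa_n\big(\mathrm it\alpha_4-\tfrac12t^2\alpha_2^2\big)\Big\}+o(1).$$
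We make three replacements.

First, (A.7), (A.8) and (A.15) allow us to replace $\alpha_2,\alpha_4$ by $\beta_2^\circ,\beta_4^\circ$.

Second, for $r=1,3$, Taylor's formula gives
$$\beta_r-\alpha_r-(r+1)\alpha_{r+1}Z_{ij}\prec n^{-(r+1)/2}vZ_{ij}^2 .$$
The term linear in $Z_{ij}$ has mean zero given $W^0$. We may therefore replace $\alpha_1,\alpha_3$ by $\beta_1,\beta_3$. The cost is the expectation of a quantity
$$\prec\sum(n^{-3/2}v^2+n^{-2}v)Z_{ij}^2\prec n^{-1/2}.$$

Third, the array now in braces has squared Euclidean norm $\prec1/n$. Since $\sum\mathbb EJ(Z_{ij})^2=O(1)$, we may replace $e^{\mathrm itF(W^0)}$ by $e^{\mathrm itF}$ at a cost of $O(n^{-1/2})$.

The terms containing $\kappa_3$ now vanish by (A.16). Uniformly in $\vartheta$,
$$\partial_\vartheta\chi_\vartheta=\kappa\Big\{\mathrm it\sum\beta_4^\circ-\tfrac12t^2\sum(\beta_2^\circ)^2\Big\}\chi_\vartheta+o(1).$$
By the definition of $\psi$, we have $\kappa\sum\beta_4^\circ=\mathfrak m-\mathfrak m_0$ and $\kappa\sum(\beta_2^\circ)^2=\mathfrak v-\mathfrak v_0$. Both are bounded. Solving the equation with initial value (A.13) gives the required approximation of $\chi_1$.

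*Step 4: uniform integrability.* Lemma A.1 and $\bar F=O(1)$ give $\mathbb EF^2=O(1)$. For $\lambda>4$, let $g=(|F|-\lambda)_+$. Then $|g(W^x)-g(W^0)|\le|J(x)|$. This difference vanishes unless $|F|>\lambda-2$, $|J(x)|>1$ or $|J(Z_{ij})|>1$. Efron–Stein, (A.9) and (A.18) yield
$$\operatorname{Var}g\le\mathbb E[\mathcal J;|F|>\lambda-2]+2\sum\mathbb E[J(x)^2;|J(x)|>1]=O(1/\lambda)+o(1).$$
Also $\mathbb Eg=O(1/\lambda)$. Hence $\lim_{\lambda\to\infty}\limsup_n\mathbb Eg^2=0$, which completes the proof of Proposition A.1. ∎

### A.6 The remaining results

**Lemma A.3.** *Let $\vartheta=1$ and $r\to\infty$. Suppose $K^{(1)},\dots,K^{(r)}$ have $\tau=0$ and uniformly bounded trace norms. Suppose also that $\|\sum_lx_lK^{(l)}\|_F\le O(1)\|x\|$ for all $x\in\mathbb R^r$. Then*
$$\frac1r\sum_l\big\{F(K^{(l)},z_1)F(K^{(l)},z_2)-\mathfrak v(K^{(l)},z_1;K^{(l)},z_2)\big\}\simeq0,$$
*and the $L^1$ norm of the left side is $O(\eta^{-m})$.*

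*Proof.* By invariance, $\bar c$ is a linear combination of $P$ and $I-P$. Thus each $F(K^{(l)},z)$ has Gaussian mean zero, and the bound follows from Lemma A.1.

Fix an admissible $\nu$ and put $F_l=\int F(K^{(l)},z)\,d\nu$. The corresponding means $\mathfrak m_l$ are $O(n^{-1/2})$ by the trace norm assumption. The covariance matrix $(\mathfrak v_{ll'})$ has bounded operator norm by the last assumption. Hence $r^{-2}\sum_{l,l'}\mathfrak v_{ll'}^2\to0$.

Proposition A.1 holds for arbitrary sequences, so it applies uniformly to the pairs $(F_l,F_{l'})$. For fixed $\lambda$, the average covariance of $\min(F_l^2,\lambda)$ and $\min(F_{l'}^2,\lambda)$ therefore tends to zero. Uniform integrability removes the truncation and gives $\max_l|\mathbb EF_l^2-\mathfrak v_{ll}|\to0$. Thus $r^{-1}\sum_l(F_l^2-\mathfrak v_{ll})\simeq0$. Polarization, with $\nu$ supported on $z_1,z_2$ and their conjugates, finishes the proof. ∎

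*Proof of Lemma 2.1.* By (2.1), $\Delta/2$ is the integral of the square of a real function. The same is true of
$$\frac{\Delta_1-\Delta}2=\iint\Big\{\int\Theta(z)r_z(x)r_z(y)\,d\nu_f(z)\Big\}^2d\underline F(x)\,d\underline F(y).$$
Let $a_f=\Sigma^{T/2}\tilde f(S)\Sigma^{1/2}$, at $\vartheta=0$. Lemma A.2 gives
$$\Delta=\frac2n\mathbb E\|a_f\|_F^2+o(1),\qquad \Psi=\frac\kappa n\sum_i(\bar a_f)_{ii}^2+o(1).$$
Hence $\Psi\ge\min(\kappa,0)\Delta/2-o(1)$. The bound on $\sigma^2(A)$ follows from $\sum_jd_j^2\le1+(\operatorname{tr}A)^2/n$.

If $f>0$ on $\mathcal X$, there is $f_0>0$ such that $a_f\succeq f_0\Sigma^{T/2}\Sigma^{1/2}$ with probability tending to one. Then $\Delta\ge2f_0^2n^{-1}\operatorname{tr}\Sigma^2-o(1)$, which proves the last claim. ∎

*Proof of Corollary 2.1.* The trace norm of $A$ is at most $\sqrt q$, so $|\operatorname{tr}A|\le\sqrt q$ and $\sum_j|d_j|\le2\sqrt q$. Also
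$$\sum_j(QAQ^T)_{jj}^2\le h\sum_j\|AQ^Te_j\|^2=h.$$
Since $h\ge q/N$, it follows that $\sum_jd_j^2=O(h)$. These bounds prove sufficiency.

Conversely, convergence for all $A$ forces $\sigma^2(A)-\Delta\to0$ for all $A$. Choose $j$ with $h_j=h$ and take $A=Q^Te_je_j^TQ/h$. Then $\operatorname{tr}A=1$ and $d_j=h+O(1/n)$, so $\Psi h^2\to0$. As $\Psi$ is bounded, $\Psi h\to0$. Taking $A=A_0$ now gives $q\Delta_1/n\to0$, and Lemma 2.1 gives $q/n\to0$. ∎

*Proof of Lemma 2.2 and Theorem 2.2.* The estimators depend only on $\mathbf YP$, which is free of $B$. We restrict to an event of probability tending to one on which $\|W\|$ is bounded. On this event $\widehat\Theta$ and $\widehat\rho$ are $O(\eta^{-m})$. Lemma A.1 gives $\widehat\Theta\simeq\Theta$, and hence $\widehat\rho\simeq\rho$, using Cauchy's formula when $z_1=z_2$. Dominated convergence settles the estimators that do not involve $\psi$.

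Let $K^{(j)}=Pe_je_j^TP-n^{-1}P_{jj}P$. Each has trace norm at most $2$. Moreover $\sum_jx_jK^{(j)}$ is the traceless part of $P\operatorname{diag}(x)P$ on the range of $P$, so its Frobenius norm is at most $\|x\|$. Thus Lemma A.3 applies. We have
$$\sqrt n\,\Gamma_j(z)=(\widehat\Theta/\omega)^2F(K^{(j)},z),$$
$$\mathfrak v(K^{(j)},z_1;K^{(j)},z_2)=2\delta P_{jj}^2+\psi\sum_lP_{jl}^4+O(1/n).$$
By Jensen's inequality, $N^{-1}\sum_{j,l}P_{jl}^4\ge N^{-1}\sum_jP_{jj}^4\ge(n/N)^4$, which is bounded away from zero. Hence $\widehat\psi\simeq\psi$ on the chosen event, with an $O(\eta^{-m})$ bound. Integration proves the lemma.

The coefficients of the estimated parameters in $\mu(A)$ and $\sigma^2(A)$ are bounded. Theorem 2.2 therefore follows from Theorem 2.1 and Slutsky's lemma, along subsequences on which $\mu(A)$ and $\sigma^2(A)$ converge. ∎

*Proof of Theorem 2.3.* Let $M^\circ=\mathbf M(f)-\widehat\Omega I$. The Gaussian mean of $\int Q^TcQ\,d\nu_f$ is a multiple of $I$. By Lemma A.1, each entry deviates from that mean by $O(n^{-1/2})$ in $L^2$. Theorem 2.1 with $A=e_1e_1^T$ then shows that the multiple is $\widehat\Omega+O_P(n^{-1/2})$. Hence the diagonal contributes $O_P(q/n)$ to $\|M^\circ\|_F^2$, and $\|M^\circ\|_F^2=O_P(q^2/n)$.

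If $q\to\infty$, apply Lemma A.3 to the orthonormal matrices
$$K^{(ll')}=2^{-1/2}Q(e_le_{l'}^T+e_{l'}e_l^T)Q^T,\qquad l<l'.$$
Their squared diagonal entries sum to at most $\sum_jh_j^2\le q$, so the kurtosis term is negligible on average. This gives
$$n\|M^\circ\|_F^2=q^2\{\Delta/2+o_P(1)\}.$$
By Taylor's formula,
$$T_r-T(A_0)=\frac{\sqrt{n/q}}{2g_r'(\widehat\Omega)}\sum_{l=1}^qg_r''(y_l)\,\lambda_l(M^\circ)^2,$$
where $y_l$ lies between $\widehat\Omega$ and the $l$th eigenvalue of $\mathbf M(f)$. With probability tending to one, all $y_l$ lie in a fixed compact subset of $(-1,\infty)$. There $g_r''$ is negative and bounded away from zero. This proves the claim for $q^3/n\to\infty$.

If $q^3/n$ is bounded, then $\|M^\circ\|\to0$ in probability. The expansion follows from $g_r''(x)/g_r'(x)=-r/(1+x)$ when $q\to\infty$. When $q$ is bounded, both $T_r-T(A_0)$ and the stated shift tend to zero. Passing to subsequences gives the general case and, with Theorem 2.2, the equivalence. ∎

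*Proof of Theorem 2.4.* We have $n^{-1/2}\mathbf YQ=\Xi+VQ$, and the estimators do not depend on $B$. The numerator of $\widehat T^{\rm LH}$ therefore exceeds its null version by
$$\sqrt{n/q}\int\{2\operatorname{tr}(\Xi^TGVQ)+\operatorname{tr}(\Xi^TG\Xi)\}\,d\nu_f .$$
The word $GV$ has Gaussian mean zero. By Lemma A.1, the first term contributes $O_P(\|\Xi\|_F/\sqrt q)=O_P((nq)^{-1/4})$. In the second term, $\sqrt{n/q}\,\Xi\Xi^T$ has bounded trace norm. Lemmas A.1 and A.2(a) thus allow us to replace $G$ by $D$ with an error $o_P(1)$. Theorem 2.2 completes the proof. ∎
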